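# Is There a Consistent Winner? Testing a Non-Stationary Bandit with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic ensemble of active learning criteria is worth having only if no single criterion is nearly best at all times. This has been checked with an oracle that scores every criterion at every step. We ask how well it can be checked from bandit feedback. Consider $N$ experts, at least $N$ arms, and $T$ rounds of an oblivious environment with a known variation budget $vT\ge C_0N^3$, where $v\le1$. Let $G$ be the per-round advantage of the dynamic oracle over the best fixed expert. For every tolerance $\tau\le1/4$ we determine the smallest $\epsilon$ at which $G\le\tau$ can be told from $G\ge\epsilon$, up to factors polylogarithmic in $N/v$. Tracking the dynamic oracle costs $(Nv)^{1/3}$ per round. In contrast, the threshold for $\tau=0$ has no polynomial dependence on $N$: it is $v^{1/3}$ at horizons polynomial in $N/v$, and $v^{1/2}$ as $T\to\infty$. Tolerance brings $N$ back, through a term $(N\tau v)^{1/4}$ at polynomial horizons and $(N\tau v^2)^{1/7}$ in the limit. The last rate is attained by a classical test that imitates Grover search with signed weights.

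## I. Introduction

Active learning criteria differ in how well they suit a dataset, and bandit algorithms offer a way to choose among them online [1], [2]. Pang et al. [3] observed that the best criterion can also change during a run. They treated the criteria as experts whose expected rewards drift within a variation budget. They then bounded the regret of their algorithm REXP4 against a *dynamic oracle*, which follows the best expert of each round.

Adapting has a cost. In the experiments of [3], the dynamic ensemble wins on datasets without a consistent winner among the criteria, and is slightly worse than a static ensemble on the others. The datasets were sorted into these two groups by an oracle that tries every possible query. A learner has no such oracle, and sees one reward per round. Can it find out whether there is a consistent winner?

The obvious approach is to track the best expert and see whether this beats every fixed expert. With $N$ experts and average drift $v$ per round, tracking loses order $(Nv)^{1/3}$ per round in the worst case [4]. Smaller advantages can therefore go unnoticed.

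Here we determine the resolution of the best test, up to powers of $\log(2N/v)$, for oblivious environments with at least $N$ arms and a budget of at least $C_0N^3$. The need for a dynamic ensemble can be detected well before it can be exploited. If the null hypothesis is an exact winner, the number of experts hardly matters, and very long runs even beat the cube root in $v$. If the winner may fall short by a tolerance $\tau$, the number of experts matters again. Longer runs reduce this effect, but only down to a floor $(N\tau v^2)^{1/7}$.

## II. Background and Related Work

### A. Non-stationary Bandit with Expert Advice

There are $K$ arms, $N$ experts and $T$ rounds. In round $t$, expert $n$ advises a distribution $\xi^n(t)$ over arms. The learner pulls one arm and sees its reward in $[0,1]$. The environment is *oblivious*: advice and reward distributions are fixed in advance, and rewards are independent across rounds.

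To *follow* expert $n$ is to draw the arm from $\xi^n(t)$. This has expected reward $y_t^n$. As in [3], we assume

$$\sum_{t<T}\max_n|y^n_{t+1}-y^n_t|\le V_T,$$

and we write $v=V_T/T$. The letters $c,C$ denote positive absolute constants.

### B. Related Problems

**Inference in bandits.** Several algorithms detect changes of the best arm in order to control regret [5], [6]. Sahu and Wells [7] study the regret cost of inference about current effects under drift. Kong et al. [8] show that the optimal value of a stationary linear contextual bandit can be easier to estimate than to attain. To our knowledge, the minimax resolution of testing for a consistent winner has not been studied.

**Nonparametric and tolerant testing.** For two experts and $\tau=0$, the question is whether one function dominates another. The closest earlier work is by Juditsky and Nemirovski [9], who test positivity in Gaussian white noise. There, testing is as hard as estimating the function, up to logarithms. Our result agrees with this for two experts and polynomial horizons, and departs from it for many experts or long horizons. Our lower bounds build on the moment matching used for $L_1$ norms [10], [11]. The idea of charting the whole dependence on tolerance comes from distribution testing [12].

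**Polynomials for the OR function.** Linial and Nisan [13] showed that, for $k\le\sqrt N$, intersections of up to $k$ out of $N$ events determine the probability of their union within a factor of order $N/k^2$. This is the source of our exponent $1/7$. The trade-off between degree and coefficient size for OR [14], [15] is the source of the $\log T$ in our fourth-root term. These results concern a fixed Boolean input, whereas our input is noisy and changes while it is read.

Our signed test is modelled on Grover search [16] and on the view of quantum algorithms as bounded block-multilinear forms [17]. We also use quasi-probability sampling [18], sequential scanning [19] and testing by betting [20].

## III. Testing for a Consistent Winner

### A. Formulation and Main Result

The *dynamic gap* is

$$G=\frac1T\sum_t\max_ny^n_t-\max_n\frac1T\sum_ty^n_t .$$

It is zero exactly when one expert is best in every round. A *test* is a policy for $T$ rounds followed by a verdict. It may depend on all the parameters.

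**Definition 1 (Critical separation).** For a tolerance $\tau$, let $\epsilon^*$ be the infimum of all $\epsilon>\tau$ for which some test has the following property. In every environment within the budget, with probability at least $2/3$, it says "static" if $G\le\tau$ and "dynamic" if $G\ge\epsilon$.

Since $G<1$, we have $\tau\le\epsilon^*\le1$ for $\tau<1$.

**Theorem 1.** *There are absolute constants $c,C,C_0$ with the following property. Let $2\le N\le K$, $\;C_0N^3\le V_T\le T$ and $0\le\tau\le1/4$. Put*

$$\Lambda=\log\frac{2N}v,\qquad q=\log\frac1{\tau+1/T},$$

$$\rho=\min\Big\{1,\ \tau+v^{1/2}+\Big(\frac vq\Big)^{1/3}+\Big(\frac{N\tau v}{\log T}\Big)^{1/4}+(N\tau v^2)^{1/7}\Big\}.$$

*Then $c\,\Lambda^{-2}\rho\le\epsilon^*\le C\Lambda^3\rho$.*

For fixed $N$ and $v$, the ratio of the two bounds does not depend on $T$ or $\tau$. Thus the logarithms inside $\rho$ are meaningful. The assumptions give $q\ge1$ and $1\le\Lambda\le\log T$.

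This section proves the upper bound, which holds for any $K$. Section IV proves the lower bound.

### B. Duels and Batches

Fix a candidate winner $n$ and put

$$z^j_t=y^j_t-y^n_t,\qquad \gamma_t=\max_jz^j_t\in[0,1],\qquad G_n=\frac1T\sum_t\gamma_t .$$

Then $G=\min_nG_n$.

A *duel* with $j$ takes one round. Follow $j$ or $n$ with equal probability, and round the reward $r$ to a random sign with mean $2r-1$. Reverse this sign if $n$ was followed. The outcome $X_t\in\{\pm1\}$ has mean $z_t^j$.

Let $\epsilon\le1$. Split time into $B=\lfloor T/\Delta\rfloor$ batches of length $\Delta$, where $v\Delta\le\epsilon/10$. For batch $b$, let $\bar\gamma_b$ be the mean of $\gamma_t$ and let $\omega_b$ be the variation of $z_t$ in the maximum norm. Also put

$$\underline\gamma_b=\max_j\min_{t\in b}z_t^j\ \ge\ \bar\gamma_b-\omega_b.$$

Write $\langle\cdot\rangle$ for the average over batches. The total variation of $z$ is at most $2V_T$, and fewer than $\Delta$ rounds are left over. Hence

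$$B\ge\frac{5V_T}\epsilon,\qquad\langle\omega_b\rangle\le4v\Delta,\qquad\langle\bar\gamma_b\rangle\le2G_n,\qquad\langle\underline\gamma_b\rangle\ge G_n-5v\Delta\ge G_n-\frac\epsilon2.\tag{1}$$

**Lemma 1.** *Suppose that a procedure, given a candidate $n$, computes a score $Y_b$ from batch $b$ alone. Suppose that $\langle\mathbb EY_b\rangle\le\mu$ if $G_n\le\tau$, and $\langle\mathbb EY_b\rangle\ge3\mu$ if $G_n\ge\epsilon$, where $\mu>0$ and $\epsilon>\tau$. Then $\epsilon^*\le\epsilon$ in either of these cases:*

1. *$|Y_b|\le W$ and $B\ge3N^2W^2/\mu^2$;*
2. *$Y_b\in\{0,1\}$ and $B\ge9N^2/\mu$.*

*Proof.* Draw an independent uniform candidate for each batch. Let $S_n$ be the total score of the batches with candidate $n$. Say "dynamic" if $S_n\ge2\mu B/N$ for all $n$. The variance of $S_n$ is at most $BW^2/N$ in the first case, and at most $\mathbb ES_n$ in the second. Chebyshev's inequality and a union bound over $n$ bound the error probability by $1/3$. ∎

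### C. Very Small Tolerance: A Betting Test

Deciding whether a rival leads by $\epsilon$ takes about $\epsilon^{-2}$ duels. But about $\epsilon^{-1}$ duels suffice to raise the *expected* wealth of a gambler who backs that rival. Expected wealth can be estimated across batches.

**Lemma 2.** *If $q\ge128\Lambda$, then $\epsilon^*\le C_1\big[(v\Lambda)^{1/2}+(v\Lambda^2/q)^{1/3}\big]$ for an absolute constant $C_1$.*

*Proof.* Let $\epsilon$ be the right side. It exceeds $\tau$, and we may assume that it is at most 1. Put

$$\delta=\frac\epsilon4,\quad a=\log\frac{10N}\delta,\quad\Delta=\Big\lceil\frac{2a}\delta+\frac{32a^2}{q\delta^2}\Big\rceil,\quad\lambda=\frac{2a}{\Delta\delta},\quad W=e^{q/4}.$$

Then $a\le4\Lambda\le q/32$, $\lambda\le1$ and $\Delta\lambda^2\le q/8$. For large $C_1$ we also have $v\Delta\le\epsilon/10$.

Choose $j$ uniformly from all experts and duel with it throughout the batch. The score is $Y_b=\min(\Pi,W)$, where $\Pi=\prod_t(1+\lambda X_t)\ge0$.

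*Case $G_n\le\tau$.* We have $\mathbb EY_b\le\min(e^{\lambda\Delta\bar\gamma_b},W)\le2+2\lambda\Delta\bar\gamma_bW$. By (1),

$$\langle\mathbb EY_b\rangle\le2+8a\tau W/\delta\le3,$$

because $8a/\delta\le e^{2a}\le e^{q/16}$ and $\tau\le e^{-q}$.

*Case $G_n\ge\epsilon$.* If all duels had mean $\delta$, then

$$\mathbb E\Pi=(1+\lambda\delta)^\Delta\ge e^a,\qquad\mathbb E\Pi^2=(1+2\lambda\delta+\lambda^2)^\Delta\le e^{4a+q/8}\le W.$$

Since $\min(\Pi,W)\ge\Pi-\Pi^2/W$, the expected score would be at least $e^a-1$. The score is increasing in each $X_t$, so this bound holds whenever all the means are at least $\delta$. By (1), a fraction at least $\delta$ of the batches have $\underline\gamma_b\ge\delta$. Thus $\langle\mathbb EY_b\rangle\ge\delta(e^a-1)/N\ge9$.

Finally, $B\ge vT\ge ve^q\ge N^2W^2$, so Lemma 1 applies with $\mu=3$. ∎

### D. General Tolerance: A Signed Search

Under a larger tolerance, the null hypothesis allows rare batches in which many rivals lead. These must be told from frequent batches in which one rival leads. We therefore search among several rivals in each batch.

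Fix $\theta\in[0,1]$ and $\delta\in(0,1]$. Call a set of experts *low* if all its members have $z_t^j\le\theta-\delta$ throughout the batch. Call it *high* if some member has $z_t^j\ge\theta+\delta$ throughout the batch.

**Lemma 3 (Scan).** *A nonempty set of at most $g$ experts can be tested in $\lceil64g/\delta^2\rceil$ rounds. The test accepts with probability at most $e^{-8g}$ if the set is low, and at least $0.99$ if it is high.*

*Proof.* Duel with the members in turn. Drop a member when its own sum of $X_t-\theta$ falls to $-3/\delta$ or below. Accept if some member remains after $u=\lceil64g/\delta^2\rceil$ rounds. If all are dropped earlier, keep duelling with the last one.

For a member with means at least $\theta+\delta$, Hoeffding's lemma makes $\exp(-2\delta\sum(X_t-\theta))$ a supermartingale. So it is dropped with probability at most $e^{-6}<0.01$.

Acceptance implies that the sum of $X_t-\theta$ over all $u$ rounds is at least $-5g/\delta\ge-u\delta/2$. For a low set, each term has conditional mean at most $-\delta$. The Azuma–Hoeffding inequality then bounds the acceptance probability by $e^{-u\delta^2/8}\le e^{-8g}$. ∎

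The next test uses fewer rounds, at the price of a large signed output. Let $S$ be a nonempty set of at most $m$ experts, and let $\ell\ge2$ be an integer. Cover $S$ by $\ell^2$ nonempty subsets, called groups, of size at most $g=\lceil m/\ell^2+\log\ell\rceil$. Groups may overlap. Each scan below uses this $g$, and $o\in\{0,1\}$ indicates that it accepts.

> **Algorithm 1: Signed test**
>
> Set $k=4\ell$, state $s=0$ and weight $\sigma=1$. For $i=1,\dots,k$, toss a fair coin.
>
> - Heads: scan a uniform group and multiply $\sigma$ by $2-o$.
> - Tails and $s=0$: scan a uniform group $a\in\{1,\dots,\ell^2\}$, set $s=a$, and multiply $\sigma$ by $2o$.
> - Tails and $s\ne0$: scan group $s$, set $s=0$, and multiply $\sigma$ by $-o$.
>
> Let $(s_i,\sigma_i)$ be the values after step $i$. Output $Z=\frac1{2k}\sum_{i=1}^k\big(1-\sigma_i\mathbf 1\{s_i=0\}\big)$.

For $\ell=1$, let $Z\in\{0,1\}$ be the outcome of one scan of $S$ with $g=m$.

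**Lemma 4.** *The test takes $O((m/\ell+\ell\log2\ell)/\delta^2)$ rounds, and $|Z|\le2^{4\ell}$. In every environment, $\mathbb EZ\in[0,1]$. Moreover, $\mathbb EZ\le1/200$ if $S$ is low, and $\mathbb EZ\ge1/100$ if $S$ is high.*

*Proof.* The length, the bound on $|Z|$ and the case $\ell=1$ are immediate. Let $x_{i,a}$ be the probability that a scan of group $a$ accepts when it is run at step $i$. Put

$$D_i=\frac1{2\ell^2}\sum_ax_{i,a},\quad A_i=\frac{x_i}{\sqrt2\,\ell},\quad\alpha_i=\mathbb E[\sigma_i\mathbf 1\{s_i=0\}],\quad w_{i,a}=\frac\ell{\sqrt2}\,\mathbb E[\sigma_i\mathbf 1\{s_i=a\}].$$

Starting from $(\alpha_0,w_0)=(1,0)$, the update rules give

$$\binom{\alpha_i}{w_i}=U_i\binom{\alpha_{i-1}}{w_{i-1}},\qquad U_i=(1-D_i)I+\begin{pmatrix}0&-A_i^\top\\A_i&0\end{pmatrix}.$$

The last matrix is skew-symmetric, and $\|A_i\|_2^2\le D_i\le1/2$. Hence $\|U_i\|^2\le(1-D_i)^2+D_i\le1-D_i/2$, and

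$$\alpha_j^2+\|w_j\|_2^2\le\exp\Big(-\tfrac12\sum_{i\le j}D_i\Big)\le1.\tag{2}$$

Thus $\mathbb EZ=\frac1{2k}\sum_i(1-\alpha_i)\in[0,1]$, however the means vary.

If $S$ is low, then $\|U_i-I\|\le2e^{-8g}$, so $1-\alpha_i\le2ie^{-8g}$. As $\ell\le e^g$, this gives $\mathbb EZ\le ke^{-8g}\le4e^{-7}<1/200$.

If $S$ is high, some group $a$ has $x_{i,a}\ge0.99$ for all $i$. Suppose that $\mathbb EZ<1/100$, that is, $\sum_i(1-\alpha_i)<k/50$. Then $\alpha_j>0.96$ for some $j>k/2$, and (2) gives $\sum_{i\le j}D_i<0.17$. Unrolling the recursion,

$$\sqrt2\,\ell\,w_{j,a}=\sum_{i\le j}\beta_i\alpha_{i-1},\qquad\beta_i=x_{i,a}\prod_{i<i'\le j}(1-D_{i'})\in[0.8,1].$$

The sum is at least $0.8j-k/50\ge0.38k=1.52\ell$. So $w_{j,a}>1$, which contradicts (2). ∎

**Virtual coins.** Since $\mathbb EZ\in[0,1]$, we can analyse an ideal algorithm that receives an independent coin of bias $\mathbb EZ$ from each signed test.

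To simulate such a coin, run the signed test and draw a fair bit. Continue as if the coin had shown that bit. Multiply a running weight by $2Z$ if the bit is 1, and by $2(1-Z)$ otherwise. Each branch then has the same expected weight as its probability in the ideal algorithm. So the weighted final score has the same expectation as the ideal score. Each coin multiplies the magnitude of the weight by at most $2^{4\ell+2}$. For $\ell=1$ we use $Z$ itself as the coin, with no weight.

> **Algorithm 2: Search and verify, for one batch and candidate $n$**
>
> 1. Draw a uniform set $S$ of $m$ experts and a uniform $h\in[0,1]$. If $h\notin[\epsilon/32,1/4]$, score 0.
> 2. Put $J=\lceil\log_22m\rceil$ and $\delta=h/(3J)$.
> 3. For $i=1,2,\dots$, until $S$ is a singleton, split $S$ into two halves. Draw $\lceil C\log2J\rceil$ virtual coins for the first half, with threshold $\theta_i=4h-(3i-2)\delta$. Keep that half if their mean exceeds $3/400$, and keep the other half otherwise.
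> 4. Duel with the remaining expert for the last $\Delta/2$ rounds of the batch. Score 1 if the mean outcome is at least $2h$, and 0 otherwise.

**Lemma 5.** *For an absolute constant $C_2$,*

$$\epsilon^*\le C_2\Lambda^2\big[\tau+v^{1/3}+(N\tau v/\log T)^{1/4}+(N\tau v^2)^{1/7}\big].$$

*Proof.* Let $\epsilon$ be the right side, and assume $\epsilon\le1$. For a small constant $c$, put

$$m=\max\{1,\lceil800N\tau/\epsilon\rceil\}\le N,\qquad\ell=\max\big\{1,\lfloor\min(\sqrt m,\ c\Lambda^{-2}\log T)\rfloor\big\}.$$

The search uses $O(\Lambda^2)$ signed tests. Choose an even $\Delta$ of order $\Lambda^4(m/\ell+\ell\log2\ell)/\epsilon^2$. With a large enough constant, the search fits in the first half of the batch, and

$$\beta:=\exp(-\Delta(\epsilon/32)^2/4)\le\epsilon/(200N).$$

Using $m\le1+800N\tau/\epsilon$ and $\Lambda\le\log T$, we get

$$\frac{Jv\Delta}\epsilon\le\frac{Cv}{\epsilon^3}\Big(\Lambda^6\sqrt m+\frac{\Lambda^7m}{\log T}\Big)\le C\Big(\frac{\Lambda^6v}{\epsilon^3}+\frac{\Lambda^6v\sqrt{N\tau}}{\epsilon^{7/2}}+\frac{\Lambda^7N\tau v}{\epsilon^4\log T}\Big)\le\frac1{400}$$

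for large $C_2$. We now analyse the ideal algorithm, with $\mu=m\epsilon/(96N)$.

*Case $G_n\le\tau$.* Whichever expert remains, the expected mean outcome in step 4 is at most $2\bar\gamma_b$. If $h\ge2\bar\gamma_b$, Hoeffding's inequality bounds the chance of scoring by $\beta$. Hence $\mathbb EY_b\le\beta+2\bar\gamma_b$, and $\langle\mathbb EY_b\rangle\le\beta+4\tau\le\mu$.

*Case $G_n\ge\epsilon$.* Call $h$ good if $\max(\epsilon/32,\,3J\omega_b)\le h\le\underline\gamma_b/4$. By (1), the probability of this, averaged over batches, is at least

$$\epsilon/8-12Jv\Delta-\epsilon/32\ge\epsilon/16.$$

For good $h$ we have $\omega_b\le\delta$. With probability at least $m/N$, the set $S$ contains an expert with $z^j_t\ge4h$ throughout the batch. By Lemma 4 and Hoeffding's inequality, with probability at least $3/4$ the search never keeps a low first half and never discards a high one.

On these events, after step $i$ the current set contains an expert with $z_t^j\ge4h-3i\delta$ throughout. This follows by induction:

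- If the first half is kept, one of its members exceeds $\theta_i-\delta$ at some time. That member is at least $\theta_i-2\delta=4h-3i\delta$ throughout.
- If the first half is discarded, it cannot contain the previous step's expert, which is at least $\theta_i+\delta$ throughout.

The remaining expert therefore has $z_t^j\ge3h$, and it scores with probability at least $1-\beta$. So $\langle\mathbb EY_b\rangle\ge m\epsilon/(32N)=3\mu$.

If $\ell=1$, the second case of Lemma 1 applies, since $B\ge5C_0N^3/\epsilon$. If $\ell\ge2$, then $\log T\ge2\Lambda^2/c$. For small $c$, the weights are at most $W=e^{C\Lambda^2\ell}\le T^{1/8}$, and

$$3N^2W^2/\mu^2\le CT^{1/4}N^4/v\le vT\le B.$$

So the first case applies. ∎

*Proof of the upper bound in Theorem 1.* If $q\ge128\Lambda$, use Lemma 2. Otherwise $v^{1/3}\le C\Lambda^{1/3}(v/q)^{1/3}$, and we use Lemma 5. ∎

### E. Discussion of Testing and Tracking

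Table I lists special cases of Theorem 1. Entries are capped at 1 and hold up to powers of $\Lambda$.

**Table I: Summary of rates**

| Task | $T\le(2N/v)^{O(1)}$ | $T\to\infty$ |
|---|---|---|
| Tracking, regret per round [4] | $(Nv)^{1/3}$ | $(Nv)^{1/3}$ |
| Testing, $\tau=0$ | $v^{1/3}$ | $v^{1/2}$ |
| Testing, $\tau\ge v/N$ | $\tau+v^{1/3}+(N\tau v)^{1/4}$ | $\tau+v^{1/3}+(N\tau v^2)^{1/7}$ |
| Testing, $\tau$ comparable to $\epsilon$ | $(Nv)^{1/3}$ | $(\sqrt N\,v)^{1/3}$ |

At a fixed drift rate, tracking gains nothing from a longer run, while testing does. The gains come slowly. For example, the term $(v/q)^{1/3}$ shows that reaching $v^{1/2}$ requires $\log T$ of order $v^{-1/2}$, up to powers of $\Lambda$.

## IV. Lower Bounds

### A. From Priors to Tests

Let expert $n$ always advise arm $n$. These arms have Bernoulli rewards, and all other arms pay zero. Expert $N$ has mean $1/2$, and expert $j<N$ has mean $1/2+z^j_t$.

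We will choose a scale $\delta\in[c_1v,1/4]$, where $c_1>0$ is absolute. The constant $C_0$ is fixed after $c_1$. Put

$$A=100\delta,\qquad\Delta=\lceil100A/v\rceil,\qquad\tau'=\max(\tau,1/T)/100.$$

A *pattern* is an array $z\in[-\frac12,\frac12]^{(N-1)\times\Delta}$ describing one batch. Its gap and variation are

$$F(z)=\frac1\Delta\sum_t\max\big(0,\max_jz_t^j\big),\qquad\chi(z)=\|z_1\|_\infty+\sum_{t<\Delta}\|z_{t+1}-z_t\|_\infty+\|z_\Delta\|_\infty\le\Delta.$$

A prior on patterns with $\mathbb E\chi\le A$ is called *static* if $\mathbb EF\le\tau'$, and *dynamic* if $\mathbb EF\ge\delta/10$.

**Lemma 6.** *Suppose that there are a static prior and a dynamic prior whose laws of observations in one batch are within total variation $1/(100T)$ under every policy. Then $\epsilon^*\ge\delta/40$.*

*Proof.* We may assume $\tau<\delta/40$. Draw $B=\lfloor T/\Delta\rfloor$ independent patterns from either prior, and put $z=0$ in the leftover rounds. Note that $T\delta\ge B\delta\ge cV_T$. By Markov's inequality, the budget holds with probability at least $0.99$. Summing over batches, the two laws of the whole run are within total variation $0.01$.

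Consider the static prior. If $\tau\ge1/T$, then $\mathbb EG\le\tau/100$, so $G\le\tau$ with probability at least $0.99$. Otherwise replace $z$ by $\min(z,0)$. This makes $G=0$ and does not increase the variation. By coupling the rewards, it changes the law of the run by at most $T\tau'=0.01$.

Consider the dynamic prior, and let $\bar z^j$ be the mean of $z_t^j$ in a batch. Following $j$ in a uniformly random round shows that $\mathbb E\bar z^j$ differs between the priors by at most $1/(100T)$. Hence $\mathbb E\bar z^j\le2\tau'\le\delta/100$.

The variables $F$ and $\bar z^j$ have magnitude at most $\min(1,\chi)/2$, so their variances are at most $A/4$. Since $B\delta\ge cC_0N^3$, Chebyshev's inequality puts all $N$ batch averages within $\delta/100$ of their means with probability at least $0.99$. Then

$$G\ge\tfrac12(\delta/10-3\delta/100)>\delta/40.$$

A valid test for $\epsilon=\delta/40$ would say "dynamic" with probability at most $1/3+0.02$ under one law, and at least $2/3-0.02$ under the other. The laws are within $0.02$, so no such test exists. ∎

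Call a function of a pattern *multi-affine* if it is affine in each vector $z_t$ separately. The likelihood of any sequence of observations is multi-affine. So if a static and a dynamic prior give the same mean to every multi-affine function, Lemma 6 applies. We call two such priors an *exact pair*.

**Lemma 7.** *Let $\pi^\circ$ be a prior with $\mathbb E\chi\le2\delta$ and $\mathbb EF\ge\delta/4$. If there is no exact pair, then some multi-affine $P$ satisfies $P(0)=0$, $\mathbb E_{\pi^\circ}P=1$, $\mathbb E_\pi P\le2/5$ for all static $\pi$, and*

$$-2-2\chi/A\ \le\ P\ \le\ 1+\chi/A+F/\tau'.\tag{3}$$

*Proof.* The vectors of multi-affine moments of the two kinds of prior form disjoint compact convex sets in a finite-dimensional space. Hence some $P$ has a larger mean under every dynamic prior than under every static one. Write $[z]$ for a point mass. Since $[0]$ is static and $\pi^\circ$ is dynamic, we can normalise so that $P(0)=0$ and $\mathbb E_{\pi^\circ}P=1$. Dynamic priors then have positive mean. The prior $\frac25\pi^\circ+\frac35[0]$ is dynamic, so static priors have mean below $2/5$.

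Fix $z$. The prior $(1-a)\pi^\circ+a[z]$ is dynamic for $1/a=2+2\chi(z)/A$, which gives the left side of (3). The prior $(1-a)[0]+a[z]$ is static for $1/a=1+\chi(z)/A+F(z)/\tau'$, which gives the right side. ∎

Below we write $H=2+2\Delta/A$, so that $P\ge-H$.

### B. One Rival

**Lemma 8.** $\epsilon^*\ge c\,\Lambda^{-1}\big[v^{1/2}+(v/q)^{1/3}\big]$.

*Proof.* Put $d_0=\log(4/v)\le\Lambda$ and

$$r=\max\{(v/d_0)^{1/2},\ (v/q)^{1/3}/d_0\}\in[v/2,\,v^{1/3}].$$

Take $\delta=cr$ with $c$ small, so that $\Delta\le3r/v$. It suffices to show that an exact pair exists.

Suppose not. Let $z(\theta)$ be the pattern with $z_t^1=\theta$ for all $t$ and all other entries zero. Apply Lemma 7 with $\pi^\circ=[z(\delta)]$, and put $p(\theta)=P(z(\theta))$. Then

$$p(0)=0,\qquad p(\delta)=1,\qquad|p(\theta)|\le2+4|\theta|/A\quad\text{for }-\tfrac12\le\theta\le0.\tag{4}$$

*Growth of $p$.* Let $u_1,\dots,u_\Delta$ be independent uniform signs. Let $Q$ be the value of $P+H$ at the pattern with $z^1_t=u_t/2$ and other entries zero. Then $\mathbb EQ=H$, and (3) gives $0\le Q\le51e^qH$. Multi-affine interpolation gives, for complex $\theta$,

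$$p(\theta)+H=\mathbb E[QL],\qquad L=\prod_t(1+2\theta u_t).$$

We have $|L|\le e^{2\Delta|\theta|}$. Also $|1+2\theta u|^2\le\exp(4u\operatorname{Re}\theta+4|\theta|^2)$, which yields $\|L\|_{2q}\le e^{6q\Delta|\theta|^2}$. The conjugate norm of $Q$ is at most $H(51e^q)^{1/(2q)}\le12H$. By Hölder's inequality,

$$|p(\theta)|\le13H\exp\big(\Delta\min\{2|\theta|,\,6q|\theta|^2\}\big).\tag{5}$$

*Truncation.* Put $d=\lceil\log_210H\rceil\le Cd_0\log(1/c)$ and $h=10d^2A$. Since $d_0^2r\le C$, we have $h\le1/2$ for small $c$. Moreover,

$$\frac{8h\Delta}d\le Cc\log(1/c)\,\frac{d_0r^2}v,\qquad\frac{96qh^2\Delta}d\le Cc^2\log^3(1/c)\,\frac{qd_0^3r^3}v.$$

One of the two fractions on the right sides equals 1. So for small $c$, (5) gives $|p|\le13He^{d/2}$ on the circle $|\theta|=4h$. By Cauchy's estimates, the Taylor polynomial $\tilde p$ of degree $d$ satisfies $|p-\tilde p|\le5H2^{-d}\le1/2$ on $[-h,h]$.

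*Extrapolation.* By (4), the polynomial $f(\theta)=\tilde p(\theta)/\theta$ satisfies $|f|\le7/A$ on $[-h,-A]$, while $f(\delta)\ge50/A$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $d$ that is bounded by 1 on an interval of length $l$ is bounded by $e^{2d\sqrt{x/l}}$ at distance $x$ from that interval. Here $l\ge9d^2A$ and $x\le2A$. So $f(\delta)\le21/A$, a contradiction. ∎

### C. Many Rivals

**Lemma 9.** *Let $r=\min\big\{1,\max\{(N\tau v/\log T)^{1/4},(N\tau v^2)^{1/7}\}\big\}$. Then $\epsilon^*\ge c\,\Lambda^{-2}r$.*

*Proof.* By Lemma 8 we may assume $r>v^{1/2}$. Put $\kappa=\sqrt{N\tau/r}$. The definition of $r$ gives

$$r^3\le v\max\{\kappa,\ \kappa^2/\log T\}.\tag{6}$$

Suppose first that $\kappa\le\Lambda$. Then $r^3\le v\kappa$, so $N\tau\ge v^{3/2}$ and $q\le2\Lambda$. Hence $r\le(2\Lambda^2v/q)^{1/3}$, and Lemma 8 suffices.

Now let $\kappa>\Lambda$, and take $\delta=cr$ with $c$ small. We may assume $\tau\le\delta$. Since $\Delta\le2r/v$, (6) gives

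$$\Delta\delta^2\le2c^2\max\{\kappa,\ \kappa^2/\log T\}.\tag{7}$$

*Two priors.* Put $M=N-1$, $d=\lceil c^{-1/3}\min(\kappa,\log T)\rceil$ and $p_0=100\delta d^2/(M\tau)$. For small $c$,

$$1/M\le p_0\le200cd^2/\kappa^2\le1/24.$$

Markov's polynomial inequality states that $\max|f'|\le(2d^2/p_0)\max|f|$ on $[0,p_0]$ when $\deg f\le d$. So on these polynomials, the functional $f\mapsto f(1/M)-f(0)$ has norm at most $\tau/(50\delta)$. By the Hahn–Banach theorem it is represented by a signed measure $\eta$ on $[0,p_0]$ of the same norm. Its total mass is zero, so $\eta^+$ and $\eta^-$ each have mass at most $\tau/(100\delta)$.

Normalise $[0]+\eta^+$ and $[1/M]+\eta^-$ to probability measures $\nu_0$ and $\nu_1$. Their moments agree up to order $d$. Define $\pi_i$ by drawing $p\sim\nu_i$, then independent $s_1,\dots,s_M\sim\mathrm{Bernoulli}(p)$, and setting $z_t=\delta s$ for all $t$. Always $\chi\le2\delta$, and

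$$\mathbb E_{\pi_0}F\le\tau/100,\qquad\mathbb E_{\pi_1}F\ge0.99(1-1/e)\delta\ge\delta/4.$$

Thus $\pi_0$ is static and $\pi_1$ is dynamic.

*Case $\kappa\le\log T$.* We show that an exact pair exists. If not, apply Lemma 7 with $\pi^\circ=\pi_1$. Let $f(\theta)$ be the mean of $P(\theta s,\dots,\theta s)$ under $\pi_1$ minus its mean under $\pi_0$. Then $f(\delta)\ge3/5$.

Given $p$, the expected coefficient of $\theta^i$ is a polynomial in $p$ of degree at most $i$. So $f$ vanishes at 0 to order greater than $d$.

By (3), $|P|\le H':=H+100/\tau$. In each round, write

$$\theta s=(\tfrac12+\theta)(s/2)+(\tfrac12-\theta)(-s/2).$$

For complex $\theta$ we have $|\frac12+\theta|+|\frac12-\theta|\le(1+4|\theta|^2)^{1/2}$. Hence $|f(\theta)|\le2H'e^{2\Delta|\theta|^2}$. Schwarz's lemma on the disc of radius $4\delta$, together with (7), gives

$$3/5\le2H'e^{32\Delta\delta^2}4^{-d}\le2H'2^{-d}.$$

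But $\tau\ge v/N$, so $\log H'\le\Lambda+\log(C/c)$, whereas $d\ge c^{-1/3}\Lambda$. This is a contradiction for small $c$.

*Case $\kappa>\log T$.* We show that $\pi_0$ and $\pi_1$ themselves satisfy Lemma 6. Fix a policy for one batch, and take expectations under the pattern $z=0$. Let $L_j$ be the likelihood ratio of mean $1/2+\delta$ against mean $1/2$ for the observed rewards of arm $j$. Given $p$, the observations have density

$$R(p)=\prod_j\big(1+p(L_j-1)\big).$$

Let $p$ be complex with $|p|=a=4p_0\le1/6$, and put

$$\phi(L)=1+(L-1)\operatorname{Re}p+6a(L-1-\log L).$$

We use the inequalities

$$|1+w|\le1+\operatorname{Re}w+\min(|w|^2/2,\,2|w|),\qquad L-1-\log L\ge(\sqrt L-1)^2.$$

Treating $L\le4$ and $L\ge4$ separately, they give $\phi(L)\ge|1+p(L-1)|$ and $\phi(L)\ge1/2$.

A pull of arm $j$ multiplies $L_j$ by $1\pm2\delta$ with equal probability. In expectation, this raises $\phi(L_j)$ by

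$$-3a\log(1-4\delta^2)\le48a\delta^2\phi(L_j).$$

At most one factor of $\prod_j\phi(L_j)$ changes per round, and the product starts at 1. By (7) and the bound on $p_0$,

$$\mathbb E|R(p)|\le e^{192p_0\delta^2\Delta}\le\exp(Cc^3d^2/\log T)\le e^{d/2}.$$

By Cauchy's formula, the coefficient of $p^i$ in $R$ has $L_1$ norm at most $e^{d/2}(4p_0)^{-i}$. The $i$th moments of $\nu_0$ and $\nu_1$ agree for $i\le d$, and differ by at most $p_0^i$ otherwise. The total variation is therefore at most

$$e^{d/2}\sum_{i>d}4^{-i}\le2^{-d}\le\frac1{100T}.$$

In both cases Lemma 6 gives $\epsilon^*\ge\delta/40$. ∎

The lower bound in Theorem 1 follows from $\epsilon^*\ge\tau$ and Lemmas 8 and 9.

## V. Conclusion

We determined how well bandit feedback reveals whether an ensemble has a consistent winner, for all tolerances up to $1/4$ and all budgets between $C_0N^3$ and $T$, up to powers of $\log(2N/v)$. Testing for an exact winner is much easier than tracking the best expert. Allowing an approximate winner has a price in $N$ that long runs reduce but cannot remove.

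The logarithmic factors are not optimised, and smaller budgets are not covered. The model is also oblivious, so it omits the effect that past queries have on future rewards in real active learning.
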